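\documentclass{amsart}
\usepackage{amsfonts,amssymb,amsmath}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\one}{\mathbf 1}
\newcommand{\ii}{\mathrm i}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title[Conditioning of doubling steps]{On the worst-case conditioning of doubling steps for Riccati equations associated with Markov chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\Phi$ and $\Psi$ be the minimal nonnegative solutions of an $m\times n$ algebraic Riccati equation and its dual. We assume that the coefficients form an $M$-matrix with nonnegative row sums, and that the convergence factor $r$ of the doubling algorithm is less than $1$. The matrices inverted in the doubling steps tend to $I-\Phi\Psi$ and $I-\Psi\Phi$. We determine, up to absolute constants and for all $m,n\ge 2$ and $0\le r<1$, how large the inverses of these limits can be in the $\infty$-norm. For $m\ge n$ the answer is
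\[
\min\bigl\{\sqrt{n\log(2+m/n)},\ n\bigr\}/(1-r).
\]
The lower bound comes from explicit reducible singular $M$-matrices. We also find the sharp order for each of the two noncritical singular cases separately.
\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the algebraic Riccati equation and its dual,
\begin{equation}\label{NARE}
XCX-XD-AX+B=0,\qquad YBY-YA-DY+C=0,
\end{equation}
with unknowns $X\in\mathbb R^{m\times n}$ and $Y\in\mathbb R^{n\times m}$. The coefficients are collected in
\[
K=\begin{bmatrix} D&-C\\ -B&A\end{bmatrix},\qquad
H=\begin{bmatrix} D&-C\\ B&-A\end{bmatrix}.
\]
Inequalities between matrices are entrywise, $\one$ is a vector of ones, and $\|\cdot\|$ is the $\infty$-norm of a vector or matrix. We write $x\lesssim y$ if $x\le cy$ for an absolute constant $c$.

Guo \cite{guo13} calls a $Z$-matrix $K$ a regular $M$-matrix if $Kv\ge0$ for some $v>0$. He proves that the equations \eqref{NARE} then have minimal nonnegative solutions $\Phi$ and $\Psi$, and that $R=D-C\Phi$ and $S=A-B\Psi$ are $M$-matrices. Let $\lambda_1,\dots,\lambda_{n+m}$ be the eigenvalues of $H$, ordered by nonincreasing real part. By \cite[Theorem 6]{guo13}, the first $n$ are the eigenvalues of $R$ and the others are those of $-S$. Moreover, $\lambda_n\ge0\ge\lambda_{n+1}$ are real.

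The solutions are commonly computed by a doubling algorithm, the SDA \cite{glx06} or the ADDA \cite{wwl12}. The ADDA has positive parameters $\alpha\ge\max a_{ii}$ and $\beta\ge\max d_{ii}$, and the SDA is the case $\alpha=\beta$. The error after $k$ steps decays at least like $(r+o(1))^{2^k}$, where \cite{wwl12}
\begin{equation}\label{rate}
r=r_+r_-,\qquad
r_+=\frac{\alpha(\beta-\lambda_n)}{\beta(\alpha+\lambda_n)},\qquad
r_-=\frac{\beta(\alpha+\lambda_{n+1})}{\alpha(\beta-\lambda_{n+1})}.
\end{equation}
The diagonal entries of $R$ and $S$ are at most $\beta$ and $\alpha$, respectively. So $\lambda_n\le\beta$ and $-\lambda_{n+1}\le\alpha$. Hence $0\le r_\pm\le1$, and $r<1$ exactly when $\lambda_n>\lambda_{n+1}$.

Each doubling step inverts two matrices, which tend to $I_n-\Psi\Phi$ and $I_m-\Phi\Psi$. Guo \cite[Section 4]{guo13} raised the possibility that they become nearly singular although the convergence is quadratic. He conjectured that the limits are nonsingular when zero is a simple eigenvalue of $H$. This was known for irreducible $K$ \cite{gim07}, and Lu and Guo \cite{lugu15} proved it in general; see also \cite{gulu16}. These results do not bound
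\[
\kappa(K)=\max\bigl\{\|(I_n-\Psi\Phi)^{-1}\|,\ \|(I_m-\Phi\Psi)^{-1}\|\bigr\}.
\]
The general theory of invariant subspaces bounds such quantities through the separation of two matrices. As Iannazzo and Poloni \cite{iapo} stress, for nonnormal matrices the separation can be far smaller than the eigenvalue gap that determines $r$. Nguyen and Poloni \cite{ngpo15} show how triplet representations allow the inversions to be done accurately whatever their conditioning. We know of no published result that determines how large $\kappa(K)$ can be for given $m$, $n$ and $r$.

We answer this question under the assumption
\begin{equation}\label{ass}
K\text{ is a $Z$-matrix},\qquad K\one\ge0,\qquad \lambda_n>\lambda_{n+1}.
\end{equation}
The first two conditions say that $-K$ generates a Markov chain, possibly reducible and possibly with killing. A diagonal similarity brings any regular $M$-matrix to this form, and some such normalization is necessary (Section \ref{sec:ex}). Put
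\[
f(m,n)=\min\Bigl\{\sqrt m,\ \sqrt{n\log(2+m/n)},\ n\Bigr\}.
\]
We show that, for $m,n\ge2$ and $0\le r<1$, the largest possible $\kappa(K)$ is, up to absolute constants,
\[
\frac{f(m,n)}{1-r}\quad\text{if }\lambda_n=0,\qquad\qquad
\frac{f(n,m)}{1-r}\quad\text{if }\lambda_{n+1}=0.
\]
The larger of the two orders is also an upper bound for nonsingular $K$.

Thus the Lu--Guo theorem cannot be strengthened to a bound on $\kappa(K)$ in terms of $r$ alone. For $m=n$ the necessary extra factor is $\sqrt n$. When $\lambda_n=0$, this factor keeps growing as $m$ increases beyond $n$, until it reaches the order $n$ for $m$ exponential in $n$. When $\lambda_{n+1}=0$, it stays at $\sqrt n$ for all $m\ge n$.

\section{The inverse as a count of level crossings}

Assume \eqref{ass}. By \cite[Corollary 3 and Proposition 4]{guo13}, we have $\Phi\one\le\one$, $\Psi\one\le\one$ and
\begin{equation}\label{wh}
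HW=W\diag(R,-S),\qquad W=\begin{bmatrix}I_n&\Psi\\ \Phi&I_m\end{bmatrix}.
\end{equation}
The block columns of $W$ span the invariant subspaces belonging to two disjoint parts of the spectrum of $H$. So $W$ is nonsingular, and $\Phi$, $\Psi$ and $\kappa(K)$ are continuous on the set of matrices satisfying \eqref{ass}. Also
\[
(I_n-\Psi\Phi)^{-1}=\sum_{k\ge0}(\Psi\Phi)^k,\qquad
(I_m-\Phi\Psi)^{-1}=I_m+\Phi(I_n-\Psi\Phi)^{-1}\Psi,
\]
so that $\kappa(K)\le1+\|(I_n-\Psi\Phi)^{-1}\|$. Exchanging the two equations in \eqref{NARE} exchanges $m$ with $n$, $\alpha$ with $\beta$, and $r_+$ with $r_-$, and it leaves $\kappa(K)$ unchanged. We refer to this as duality.

We use the fluid model of \cite{brw80,roge94}. Let $X_t$ be the Markov chain with generator $-K$, killed in state $i$ at rate $(K\one)_i$. Its first $n$ states are the \emph{down phases} and the other $m$ are the \emph{up phases}. Let $T_t$ be the time spent in down phases up to time $t$. The \emph{level} $Y_t=t-2T_t$ falls at unit speed in down phases and rises at unit speed in up phases. For $X_0=i$, let $g_{ij}(x)$ be the expected number of times $t\ge0$ at which $X_t=j$ and $Y_t=x$. Since the speed is $1$,
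\begin{equation}\label{occ}
\int_I g_{ij}(x)\,dx=\mathbb E_i\int_0^\infty 1\{X_t=j,\ Y_t\in I\}\,dt
\end{equation}
for every interval $I$. Put $h_i=\sum_{j\le n}g_{ij}$. For functions, $\|\cdot\|_\infty$ is the essential supremum of the modulus.

\begin{lem}\label{cross}
Under \eqref{ass}, $\|(I_n-\Psi\Phi)^{-1}\|=\max_{1\le i\le n+m}\|h_i\|_\infty$.
\end{lem}

\begin{proof}
The rows of $\Phi$ give the distribution of the phase at the first return to level $0$, starting from an up phase. We recall the argument of \cite{brw80,roge94}, which does not need irreducibility. By \eqref{wh}, row $X_t$ of $\left[\begin{smallmatrix}I_n\\ \Phi\end{smallmatrix}\right]e^{-RY_t}$, taken to be zero after killing, is a martingale. It is bounded while $Y_t\ge0$, because $R\one\ge0$. If $K\one>0$, the lifetime is finite and optional stopping gives the assertion. Otherwise we apply this to $K+\epsilon I$ and let $\epsilon\to0^+$. By duality, $\Psi$ has the same meaning for a start in a down phase.

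It follows that $h_i(0)=\sum_{k\ge0}((\Psi\Phi)^k\one)_i$ for $i\le n$. So $\|(I_n-\Psi\Phi)^{-1}\|=\max_{i\le n}h_i(0)$. Restarting at the first downward passage through $x$ gives $h_i(x)\le\max_{j\le n}h_j(0)$ for all $i$ and $x$. Conversely, let $i\le n$ and $x>0$. The chain stays in $i$ until time $x$ with probability at least $e^{-\beta x}$, so $h_i(-x)\ge e^{-\beta x}h_i(0)$. Thus $\|h_i\|_\infty\ge h_i(0)$.
\end{proof}

\section{A lower bound}

We build a chain from consecutive stages, each of which changes the level by an amount of mean zero. A stage contributes to $h_i(0)$ in proportion to its length divided by the standard deviation of the level. So $q$ equal stages contribute about $\sqrt q$. Doubling the length of the stages lets us collect this amount again. This takes twice as many up phases, but the same number of down phases.

We need two facts. Convolutions of log-concave densities are log-concave. A log-concave probability density $\rho$ on $\mathbb R$ with mean $0$ and variance $V$ satisfies $\rho(0)\ge1/(8\sqrt V)$ \cite[Lemma 5.5]{love07}.

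\begin{thm}\label{lower}
Let $m,n\ge2$ and $0\le r<1$. There is a reducible singular $M$-matrix $K$ with $K\one=0$ such that $\lambda_n=0$ is a simple eigenvalue of $H$, the factor \eqref{rate} for $\alpha=\max a_{ii}$ and $\beta=\max d_{ii}$ equals $r$, and
\[
\kappa(K)\ge\|(I_n-\Psi\Phi)^{-1}\|\ge\frac{f(m,n)}{42(1-r)}.
\]
There is also such a matrix with $\lambda_{n+1}=0$ in place of $\lambda_n=0$, for which $\kappa(K)\ge f(n,m)/(42(1-r))$.
\end{thm}

\begin{proof}
The second statement follows from the first by duality. Put $\gamma=(1+r)/(1-r)$. Let $J$ and $q$ be positive integers with
\begin{equation}\label{budget}
Jq\le n-1,\qquad q(2^J-1)\le m.
\end{equation}
Let $L_1\le\dots\le L_{Jq}$ be the numbers $1,2,\dots,2^{J-1}$, each repeated $q$ times.

Stage $k$ begins with $L_k-1$ up phases in series, each left at rate $1$. They lead to an up phase $U_k$, which jumps to a down phase $V_k$ at rate $\gamma$. From $V_k$ the chain jumps back to $U_k$ at rate $b_k$, and to the first phase of stage $k+1$ at rate $\epsilon_k$, where
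\[
\epsilon_k=\frac1{\gamma L_k},\qquad b_k=(\gamma-1)(1+\epsilon_k).
\]
The last stage leads to an absorbing down phase $O$. By \eqref{budget} there are enough phases, and each unused phase jumps to $O$ at rate $1$. This defines a reducible $K$ with $K\one=0$. Since $b_k+\epsilon_k=\gamma-1+1/L_k$ and $L_1=1$, we have $\max a_{ii}=\max d_{ii}=\gamma$.

After a permutation, $H$ is block triangular. The diagonal block of $(V_k,U_k)$ is
\[
\begin{bmatrix}b_k+\epsilon_k&-b_k\\ \gamma&-\gamma\end{bmatrix}.
\]
It has trace $1/L_k-1$ and determinant $-1/L_k$, so its eigenvalues are $1/L_k$ and $-1$. The phase $O$ gives the eigenvalue $0$, the other up phases give $-1$, and the other down phases give $1$. Hence $\lambda_n=0$ is simple, $\lambda_{n+1}=-1$, and the factor \eqref{rate} is $(\gamma-1)/(\gamma+1)=r$.

Let $\Delta_k$ be the change of level during stage $k$. Summing over the number of returns to $U_k$ gives, for imaginary $z$,
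\[
\mathbb E\,e^{z\Delta_k}
=\frac{1}{(1-z)^{L_k-1}}\cdot\frac{\gamma\epsilon_k}{(b_k+\epsilon_k+z)(\gamma-z)-\gamma b_k}
=\frac1{(1-z)^{L_k}(1+L_kz)}.
\]
So $\Delta_k$ has the law of a sum of $L_k$ exponential variables of mean $1$ minus one of mean $L_k$, all independent. Its mean is $0$ and its variance is $L_k+L_k^2$. The $\Delta_k$ are independent. Therefore $\Delta_1+\dots+\Delta_k$ has a continuous log-concave density $\rho_k$, with mean $0$ and variance at most $2\sum_{l\le k}L_l^2\le\frac83qL_k^2$.

Start in $i=U_1$. The chain leaves stage $k$ exactly once, and it does so at rate $\epsilon_k$ while in $V_k$. By \eqref{occ}, $\epsilon_kg_{iV_k}=\rho_k$ almost everywhere. Lemma \ref{cross} now gives
\begin{equation}\label{sumrho}
\|(I_n-\Psi\Phi)^{-1}\|\ge\gamma\sum_{k=1}^{Jq}L_k\rho_k(0)
\ge\frac{\gamma Jq}{8\sqrt{8q/3}}\ge\frac{\gamma J\sqrt q}{14}.
\end{equation}
Since $\gamma\ge1/(1-r)$, it remains to satisfy \eqref{budget} with $J\sqrt q\ge f(m,n)/3$.

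Put $n'=n-1\ge n/2$. If $m\le n'$, take $J=1$ and $q=m$. Otherwise take
\[
J=\min\{n',\lfloor\log_2(1+m/n')\rfloor\},\qquad q=\lfloor n'/J\rfloor\ge\frac{n'}{2J}.
\]
Then \eqref{budget} holds. If $J=n'$, then $J\sqrt q\ge n/2$. If $J<n'$, then $2+m/n<2^{J+1}+1\le e^{2J}$, and so $J^2q\ge nJ/4\ge\frac n8\log(2+m/n)$.
\end{proof}

\section{A matching upper bound}

We bound $\|h_i\|_\infty$ by splitting the Fourier transform of $h_i$ into low, middle and high frequencies. Until Theorem \ref{upper} we assume that $K\one>0$. Then $\lambda_n>0>\lambda_{n+1}$, and all $g_{ij}$ are integrable. Put $\gamma=\min\{\alpha,\beta\}$ and
\[
K(z,s)=K+\diag\bigl((z+s)I_n,\,-zI_m\bigr).
\]
Let $\Omega$ be the open set of all $(\theta,s)\in\mathbb R^2$ for which $K(\theta,s)$ is a nonsingular $M$-matrix. Integrating $e^{-tK(z,s)}$ over $t\ge0$ gives
\begin{equation}\label{FK}
\bigl(K(z,s)^{-1}\bigr)_{ij}=\mathbb E_i\int_0^\infty e^{zY_t-sT_t}\,1\{X_t=j\}\,dt,\qquad(\re z,s)\in\Omega.
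\end{equation}
A real pair $(z,s)$ lies in $\Omega$ exactly when all these expectations are finite. So $\Omega$ is convex and is preserved when $s$ increases. With $\widehat g(\omega)=\int e^{\ii\omega x}g(x)\,dx$, we have $\widehat g_{ij}(\omega)=(K(\ii\omega,0)^{-1})_{ij}$.

The eigenvalue gap enters only through the next lemma. Its proof uses Kingman's geometric mean argument \cite{king61}.

\begin{lem}\label{gap}
There are $\delta>0$ and $0<\sigma<1$ with $\sigma\ge(1-r_-)/8$ and $\gamma\sigma\le4\delta$ such that
\begin{equation}\label{dom}
(\theta,s)\in\Omega\quad\text{whenever }0\le\theta\le\delta\text{ and }s\ge-\sigma\theta.
\end{equation}
\end{lem}

\begin{proof}
Let $d=-\lambda_{n+1}/2$, so that $0<d\le\alpha/2$. For $0\le\theta\le d$, the $Z$-matrix $K(\theta,0)=\diag(I_n,-I_m)(H+\theta I)$ is nonsingular. Its smallest real eigenvalue is continuous in $\theta$ and positive at $\theta=0$. Hence $(d,0)\in\Omega$, and $K(d,0)v>0$ for some $v>0$.

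Write $K=\diag(\beta I_n,\alpha I_m)-N$ with $N\ge0$, and put
\[
p=\sqrt{\beta/(\beta+d)},\qquad q=\sqrt{(\alpha-d)/\alpha},\qquad w_i=\sqrt{v_i}.
\]
By the Cauchy--Schwarz inequality, $(Nw)_i^2\le(N\one)_i(Nv)_i$. It follows that $Nw<\diag((\beta/p)I_n,\alpha qI_m)w$. This says that $K(\delta,-\sigma\delta)w>0$ for
\[
\delta=\frac d{1+q},\qquad \sigma=\frac{1-pq}{1+p},
\]
because $\alpha-\alpha q=\delta$ and $\beta/p-\beta=pd/(1+p)=(1-\sigma)\delta$. So $(\delta,-\sigma\delta)\in\Omega$. Since also $(0,0)\in\Omega$, we get \eqref{dom}. The bounds on $\sigma$ follow from $d\le2\delta$, from $\sigma\le1-p^2q^2\le4\sigma$, and from
\[
\frac{1-r_-}2=\frac{d(\alpha+\beta)}{\alpha(\beta+2d)}
\le1-p^2q^2=\frac{d(\alpha+\beta)}{\alpha(\beta+d)}\le\frac{2d}\gamma.\qedhere
\]
\end{proof}

We fix these $\delta$ and $\sigma$. For a down phase $j$, consider the path between a departure from $j$ and the next return to $j$. Let $x$ be the net fall of the level along this path, and let $\tau$ be the time it spends in down phases. Let $\nu_j$ be $d_{jj}$ times the law of $(x,\tau)$, restricted to the event that a return occurs. Summing over the visits to $j$ in \eqref{FK} gives
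\begin{equation}\label{pivot}
a_j(z,s):=\frac1{(K(z,s)^{-1})_{jj}}=d_{jj}+z+s-\int e^{-zx-s\tau}\,d\nu_j(x,\tau).
\end{equation}
On $\Omega$ the function $a_j$ is therefore positive and concave, with $\partial a_j/\partial s\ge1$.

Fix a Schwartz function $\varphi$ such that $\widehat\varphi$ is even, $0\le\widehat\varphi\le1$, $\widehat\varphi=1$ on $[-1,1]$, and $\widehat\varphi=0$ outside $[-2,2]$. Put $\varphi_\theta(x)=\theta\varphi(\theta x)$, so that $\widehat\varphi_\theta(\omega)=\widehat\varphi(\omega/\theta)$. We treat the low frequencies first.

\begin{lem}\label{low}
Let $i$ be any phase.
\begin{enumerate}
\item[\rm(i)] For $\theta>0$, $\ \bigl\||\varphi_\theta|*h_i\bigr\|_\infty\lesssim(1+m\theta/\delta)/\sigma$.
\item[\rm(ii)] For $j\le n$ and $0<\theta\le\delta/3$, $\ \bigl\||\varphi_\theta|*g_{ij}\bigr\|_\infty\lesssim\theta/a_j(\theta,\sigma\theta)\le1/(2\sigma)$.
\end{enumerate}
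\end{lem}

\begin{proof}
For $g\ge0$, the decay of $\varphi$ gives $\||\varphi_\theta|*g\|_\infty\lesssim\theta\sup_I\int_Ig$, where $I$ runs over the closed intervals of length $1/\theta$. So we estimate such integrals.

(i) Put $Z_t=Y_t+\sigma T_t$, and take $w>0$ with $K(\delta,-\sigma\delta)w\ge0$. Then $e^{\delta Z_t}w_{X_t}$, taken to be zero after killing, is a nonnegative supermartingale. For an up phase $j$, let $t_j$ be the time of the first visit to $j$, and let
\[
M_j=\sup\{Z_t-Z_{t_j}:X_t=j\},
\]
with $M_j=0$ if $j$ is never visited. The maximal inequality, applied from time $t_j$, gives $\mathbb P(M_j>y)\le e^{-\delta y}$. So $\mathbb EM_j\le1/\delta$.

Since $\sigma<1$, the process $Z$ increases only in up phases. Almost every $y\in(0,\sup Z)$ is thus first reached during a sojourn in some up phase $j$, and then $Z_{t_j}\le y\le Z_{t_j}+M_j$. Hence $\sup Z\le\sum_{j>n}M_j$, and $\mathbb E\sup Z\le m/\delta$ for every initial phase.

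If $Y_t\ge-1/\theta$, then $\sigma T_t\le1/\theta+\sup Z$. So the expected time spent in down phases at levels $\ge-1/\theta$ is at most $(1/\theta+m/\delta)/\sigma$. Restarting when the level first enters $I$ gives the same bound for $\int_Ih_i$.

(ii) Restart when $X_t=j$ and $Y_t\in I$ for the first time. By \eqref{FK},
\[
\int_Ig_{ij}\le\int_{-1/\theta}^\infty g_{jj}\le\frac{e^2}{a_j(2\theta,0)}.
\]
The point $(2\theta,0)$ is the midpoint of $(\theta,\sigma\theta)$ and $(3\theta,-\sigma\theta)$, which lie in $\Omega$. Thus $a_j(2\theta,0)\ge\frac12a_j(\theta,\sigma\theta)$. Finally, $a_j(\theta,\sigma\theta)\ge a_j(\theta,-\sigma\theta)+2\sigma\theta\ge2\sigma\theta$.
\end{proof}

The high frequencies are controlled by the diagonal entries of $K$.

\begin{lem}\label{high}
For every phase $i$ and every $\theta>0$,
\[
\|h_i-\varphi_\theta*h_i\|_\infty\lesssim1+\gamma/\theta\le1+4\delta/(\sigma\theta).
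\]
\end{lem}

\begin{proof}
The leading $n\times n$ block of $K(\ii\omega,0)^{-1}$ is $((\beta+\ii\omega)I-N(\omega))^{-1}$, where
\[
N(\omega)=\beta I-D+C(A-\ii\omega I)^{-1}B.
\]
We have $|N(\omega)|\le N(0)$. Also $N(0)\one\le\beta\one$, since $A^{-1}B\one\le\one$ and $C\one\le D\one$. For $i\le n$ and $\omega\ne0$, the Neumann series gives
\[
\Bigl|\widehat h_i(\omega)-\frac1{\beta+\ii\omega}\Bigr|
\le\frac\beta{|\beta+\ii\omega|\,(|\beta+\ii\omega|-\beta)}\le\frac{2\beta}{\omega^2}.
\]
Here $1/(\beta+\ii\omega)$ is the transform of $e^{\beta x}1\{x<0\}$, which is bounded by $1$. Fourier inversion for the remainder yields
\[
\|h_i-\varphi_\theta*h_i\|_\infty\le1+\|\varphi\|_{L^1}+\frac1{2\pi}\int_{|\omega|>\theta}\frac{2\beta}{\omega^2}\,d\omega\lesssim1+\beta/\theta.
\]
For $i>n$, restarting at the first entrance to the down phases gives $h_i=\sum_{j\le n}\pi_{ij}*h_j$, with nonnegative measures $\pi_{ij}$ of total mass at most $1$ together. So the bound holds for all $i$.

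By duality, $h_i^+=\sum_{j>n}g_{ij}$ satisfies the same bound with $\alpha$ in place of $\beta$. Upward and downward passages through a level alternate, so $|h_i-h_i^+|\le1$ almost everywhere. Hence $h_i$ also satisfies the bound with $\alpha$.
\end{proof}

Lemmas \ref{low} and \ref{high} will give the terms $\sqrt m$ and $n$ in $f(m,n)$. The remaining term needs a resolvent estimate that does not depend on the dimension. The idea is that a long time spent in a single phase must be a variable time, which damps the Fourier transform. The same principle underlies the Aldous--Shepp bound on the variance of phase-type distributions \cite{alsh87}. Related sums of maximal transition probabilities are bounded for reversible chains, by other methods, in \cite{npz}. We use neither result.

\begin{lem}\label{mid}
Let $0<\eta\le1$ and $0<\theta\le\eta\delta/100$, and put
\[
E(\theta)=\{j\le n:\ a_j(\theta,\sigma\theta)\le\sigma\theta/\eta\}.
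\]
Then, for every phase $i$,
\[
\sum_{j\in E(\theta)}|\widehat g_{ij}(\pm\theta)|\le\frac{10^4}{\eta\sigma\theta}.
\]
\end{lem}

\begin{proof}
The two signs give complex conjugate values, so we take the plus sign. Let $y\ne0$ be a complex vector supported on $E(\theta)$ with $\|y\|\le1$, and let $u=K(\ii\theta,0)^{-1}y$. Define $\epsilon>0$ by $1/\|u\|=\epsilon^2\eta\sigma\theta$. It suffices to prove that $\epsilon\ge1/100$, and we may assume that $\epsilon\le1$.

We first reduce the problem to one phase. The matrix $K(\ii\theta,0)$ is strictly diagonally dominant by rows, so $|u_l|<\|u\|$ whenever $y_l=0$. Hence $|u_j|=\|u\|$ for some $j\in E(\theta)$. Fix this $j$, and write $a=a_j$ and $\nu=\nu_j$. For $s>0$, the vector $K(\ii\theta,s)u$ is supported on the down phases and has norm at most $1+s\|u\|$. Thus
\begin{equation}\label{maxp}
\|u\|\le(1+s\|u\|)\sum_{l\le n}\bigl|(K(\ii\theta,s)^{-1})_{jl}\bigr|.
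\end{equation}
Let $K'(z,s)$ be $K(z,s)$ with row and column $j$ deleted. Let $-c^T\le0$ be row $j$ of $K$ with its diagonal entry deleted. By block inversion, row $j$ of $a(z,s)K(z,s)^{-1}$ has the entry $1$ in position $j$, and its other entries form $c^TK'(z,s)^{-1}$. Now $K'(\ii\theta,s)$ differs from the nonsingular $M$-matrix $K'(0,s)$ by an imaginary diagonal matrix, so $|K'(\ii\theta,s)^{-1}|\le K'(0,s)^{-1}$. Moreover, $K\one\ge0$ implies $\sum_{l\le n}(K(0,s)^{-1})_{jl}\le1/s$. The sum in \eqref{maxp} is therefore at most $a(0,s)/(s|a(\ii\theta,s)|)$, and we obtain
\begin{equation}\label{scalar}
|a(\ii\theta,s)|\le(1+\epsilon_s^2)\,a(0,s),\qquad\text{where }\epsilon_s^2=\frac1{s\|u\|}=\frac{\epsilon^2\eta\sigma\theta}s.
\end{equation}
From now on let $s\ge\sigma\theta$, so that $0<\epsilon_s\le1$. By \eqref{pivot},
\[
b:=a(\ii\theta,s)-a(0,s)=\ii\theta+\int(1-e^{-\ii\theta x})e^{-s\tau}\,d\nu
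\]
has $\re b\ge0$. Squaring \eqref{scalar} gives $2a(0,s)\re b+|b|^2\le3\epsilon_s^2a(0,s)^2$, whence
\begin{equation}\label{b}
|b|\le\sqrt3\,\epsilon_sa(0,s),\qquad \re b\le\tfrac32\epsilon_s^2a(0,s).
\end{equation}

Next we remove the paths with a large fall. Put $Q=\sigma\theta/\eta$. Since $j\in E(\theta)$, we have $a(\theta,0)\le a(\theta,\sigma\theta)\le Q$. Concavity and $a(2\theta,\sigma\theta)>0$ give $a(0,\sigma\theta)\le2Q$. Also
\[
\int(1-e^{-\theta x})^2\,d\nu=2a(\theta,0)-a(0,0)-a(2\theta,0)\le2Q,
\]
so $\nu\{x>1/\theta\}\le2Q/(1-e^{-1})^2\le6Q$. Define
\[
\widetilde a(t,s)=d_{jj}+t+s-\int_{x\le1/\theta}e^{-tx-s\tau}\,d\nu,\qquad F(s)=\widetilde a(0,s)+6Q.
\]
On $\Omega$ the function $\widetilde a$ is smooth and concave, and $\widetilde a\ge a>0$. The preceding estimates and $a(0,s)\ge s$ give
\begin{equation}\label{ends}
F(\sigma\theta)\le14Q,\qquad F(100Q)\ge106Q.
\end{equation}

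We now bound the growth of $F$ in terms of $\epsilon$. We use $\xi\le\sin\xi+1-\cos\xi$ for $\xi\le1$, and $\sin^2\xi\le2(1-\cos\xi)$ for all $\xi$. With the Cauchy--Schwarz inequality, these give
\begin{align*}
\theta\,\partial_t\widetilde a(0,s)
&=\theta+\int_{x\le1/\theta}\theta x\,e^{-s\tau}\,d\nu\\
&\le\im b+\re b+\int_{x>1/\theta}|\sin\theta x|\,e^{-s\tau}\,d\nu\\
&\le|b|+\re b+\sqrt{12Q\re b}\ \le\ 5\epsilon_sF(s).
\end{align*}
The last step follows from \eqref{b} and $a(0,s)+6Q\le F(s)$. By \eqref{dom} and concavity,
\[
0<\widetilde a(\delta,s-\sigma\delta)\le\widetilde a(0,s)+\delta\,\partial_t\widetilde a(0,s)-\sigma\delta F'(s).
\]
Combining the last two displays, we find
\[
\frac{F'(s)}{F(s)}\le\frac{5\epsilon_s}{\sigma\theta}+\frac1{\sigma\delta}=\frac{5\epsilon}{\sqrt{Qs}}+\frac1{\sigma\delta}.
\]
Integrate over $\sigma\theta\le s\le100Q$ and use \eqref{ends}. This gives
\[
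2<\log\frac{106}{14}\le100\epsilon+\frac{100\theta}{\eta\delta}\le100\epsilon+1,
\]
so $\epsilon\ge1/100$.
\end{proof}

We now drop the assumption $K\one>0$.

\begin{thm}\label{upper}
Let $K$ satisfy \eqref{ass}, let $\alpha\ge\max a_{ii}$ and $\beta\ge\max d_{ii}$ be positive, and let $r$ be given by \eqref{rate}.
\begin{enumerate}
\item[\rm(i)] If $\lambda_n=0$, then $\kappa(K)\lesssim f(m,n)/(1-r)$.
\item[\rm(ii)] If $\lambda_{n+1}=0$, then $\kappa(K)\lesssim f(n,m)/(1-r)$.
\item[\rm(iii)] In all cases, $\kappa(K)\lesssim\max\{f(m,n),f(n,m)\}/(1-r)$.
\end{enumerate}
\end{thm}

\begin{proof}
We shall prove that
\begin{equation}\label{goal}
\kappa(K)\lesssim f(m,n)/(1-r_-)\qquad\text{if }\lambda_{n+1}<0.
\end{equation}
This gives (i), where $r=r_-$, and (ii) follows by duality. Since $1-r\le(1-r_+)+(1-r_-)$, statement (iii) follows from \eqref{goal} and its dual.

By continuity, it is enough to prove \eqref{goal} for $K+\epsilon I$ with parameters $\alpha+\epsilon$ and $\beta+\epsilon$. So we may assume that $K\one>0$. By Lemmas \ref{cross} and \ref{gap}, and since $f(m,n)\ge1$, we need only show that $\sigma\|h_i\|_\infty\lesssim f(m,n)$ for every $i$.

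Lemmas \ref{high} and \ref{low}(i) with $\theta=\delta/\sqrt m$ give $\sigma\|h_i\|_\infty\lesssim\sqrt m$. Lemmas \ref{high} and \ref{low}(ii) with $\theta=\delta/3$ give $\sigma\|h_i\|_\infty\lesssim n$. It remains to prove the bound $\sqrt{n\Lambda}$, where $\Lambda=\log(2+m/n)$. In view of the first two bounds, we may assume that $m\ge n$ and $\Lambda\le n$. Put
\[
\eta=\sqrt{\Lambda/n},\qquad \theta^*=\eta\delta/200,\qquad \theta_*=\theta^*n/m.
\]

We give each down phase $j$ its own cutoff $\theta_j\in[\theta_*,\theta^*]$. If $j\in E(\theta_*)$, let $\theta_j=\theta_*$. Otherwise let $\theta_j$ be the largest $\theta\in[\theta_*,\theta^*]$ with $a_j(\theta,\sigma\theta)\ge\sigma\theta/\eta$. Since $a_j$ is positive and concave, $a_j(\theta,\sigma\theta)/\theta$ is nonincreasing on $(0,\delta]$. Therefore
\begin{equation}\label{inE}
j\in E(\theta)\quad\text{whenever }\theta_j<\theta^*\text{ and }\theta_j<\theta\le2\theta^*.
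\end{equation}
Now write
\[
h_i=(h_i-\varphi_{\theta^*}*h_i)+\sum_{j\le n}(\varphi_{\theta^*}-\varphi_{\theta_j})*g_{ij}+\sum_{j\le n}\varphi_{\theta_j}*g_{ij}.
\]
We estimate the three terms in the norm $\|\cdot\|_\infty$. By Lemma \ref{high}, the first is $\lesssim1/(\eta\sigma)$.

In the second term, the multiplier $\widehat\varphi(\omega/\theta^*)-\widehat\varphi(\omega/\theta_j)$ has modulus at most $1$. It vanishes unless $\theta_j<\theta^*$ and $\theta_j<|\omega|\le2\theta^*$. By \eqref{inE}, Lemma \ref{mid} and Fourier inversion, this term is at most
\[
\frac1\pi\int_{\theta_*}^{2\theta^*}\frac{10^4}{\eta\sigma\theta}\,d\theta
=\frac{10^4\log(2m/n)}{\pi\eta\sigma}\lesssim\frac\Lambda{\eta\sigma}.
\]

In the third term, the phases in $E(\theta_*)$ share the cutoff $\theta_*$. By Lemma \ref{low}(i), together they contribute $\lesssim(1+m\theta_*/\delta)/\sigma\le(1+\eta n)/\sigma$. By Lemma \ref{low}(ii), each of the other phases contributes $\lesssim\eta/\sigma$.

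Altogether, $\sigma\|h_i\|_\infty\lesssim\Lambda/\eta+\eta n=2\sqrt{n\Lambda}$.
\end{proof}

\section{Consequences for numerical methods}

Suppose that $m,n\ge2$, that $K$ satisfies \eqref{ass}, and that zero is a simple eigenvalue of $H$. Then $K$ has at most one zero row, so $\max a_{ii}$ and $\max d_{ii}$ are positive. By \cite[Theorem 3]{lugu15}, the ADDA is well defined for $\alpha\ge\max a_{ii}$ and $\beta\ge\max d_{ii}$, and it produces nonnegative matrices $G_k$ and $H_k$ that increase to $\Psi$ and $\Phi$. Step $k$ inverts $I_n-G_kH_k$ and $I_m-H_kG_k$.

\begin{cor}
In this situation, let $\lambda_n=0$. Then the $\infty$-norm condition numbers of $I_n-G_kH_k$ and $I_m-H_kG_k$ are $\lesssim f(m,n)/(1-r)$ for all $k\ge0$. For the matrix constructed in Theorem \ref{lower}, with the parameters given there, the condition number of $I_n-G_kH_k$ tends to a limit that is at least $f(m,n)/(42(1-r))$. The dual statements hold when $\lambda_{n+1}=0$.
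\end{cor}

\begin{proof}
From $0\le G_kH_k\le\Psi\Phi$ we get $\|I_n-G_kH_k\|\le2$ and
\[
0\le(I_n-G_kH_k)^{-1}\le(I_n-\Psi\Phi)^{-1}.
\]
The same argument applies to $H_kG_k$, so Theorem \ref{upper} gives the upper bound. In the construction of Theorem \ref{lower}, the row of $\Psi$ belonging to $O$ is zero. Hence $\|I_n-\Psi\Phi\|\ge1$, and the lower bound follows.
\end{proof}

The same orders apply to the spectral projector of $H$ for $\lambda_1,\dots,\lambda_n$, which is relevant to methods based on invariant subspaces. By \eqref{wh}, this projector is
\[
P=\begin{bmatrix}I_n\\ \Phi\end{bmatrix}(I_n-\Psi\Phi)^{-1}\begin{bmatrix}I_n&-\Psi\end{bmatrix},
\]
so $\kappa(K)/2\le\|P\|\le2\kappa(K)$ under \eqref{ass}.

Irreducibility does not improve the bounds. If $K$ is as in Theorem \ref{lower}, then $K+\epsilon((m+n)I-\one\one^T)$ is an irreducible singular $M$-matrix with zero row sums. For small $\epsilon>0$, zero keeps its position among the $\lambda_i$. The corresponding values of $r$ and $\kappa$ tend to those of $K$ as $\epsilon\to0^+$.

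\section{Some examples}\label{sec:ex}

In the proof of Theorem \ref{lower}, take $J=1$, $q=m$ and $n=m+1$. Then
\[
\rho_k(0)=\frac1{2\pi}\int\frac{d\omega}{(1+\omega^2)^k}=\binom{2k-2}{k-1}2^{1-2k},
\]
and the first inequality in \eqref{sumrho} becomes
\[
\kappa(K)\ge\frac{1+r}{1-r}\cdot\frac m{4^m}\binom{2m}m\sim\frac{1+r}{1-r}\sqrt{\frac m\pi}\qquad(m\to\infty).
\]

Next take $q=1$, $J=n-1$ and $m=2^{n-1}-1$. Then \eqref{sumrho} gives $\kappa(K)\ge(n-1)/(14(1-r))$. In contrast, any $K$ of the same dimensions that satisfies \eqref{ass} with $\lambda_{n+1}=0$ has $\kappa(K)\lesssim\sqrt n/(1-r)$.

When $r=0$, the chains in these examples never re-enter a phase, so $\Psi\Phi$ is nilpotent. The growth of $\kappa(K)$ is therefore not visible in the eigenvalues of $\Psi\Phi$. For instance, the first example with $m=2$ and $r=0$ is
\[
K=\left[\begin{array}{rrr|rr}
1&0&0&0&-1\\ 0&1&-1&0&0\\ 0&0&0&0&0\\ \hline -1&0&0&1&0\\ 0&-1&0&0&1
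\end{array}\right],
\]
for which
\[
\Phi=\begin{bmatrix}1/2&1/8&3/8\\ 0&1/2&1/2\end{bmatrix},\qquad
\Psi=\begin{bmatrix}0&1/2\\ 0&0\\ 0&0\end{bmatrix}.
\]

This matrix also shows why a normalization is needed. For $V=\diag(t,1,1,1,1)$ with $t>0$, the matrix $VKV^{-1}$ is a regular $M$-matrix with $r=0$. The $(1,2)$ entry of the corresponding $(I_n-\Psi\Phi)^{-1}$ is $t/4$, which is unbounded. On the other hand, let $K$ be any regular $M$-matrix with $\lambda_n>\lambda_{n+1}$, and let $Kv\ge0$ with $v>0$. Then $\diag(v)^{-1}K\diag(v)$ satisfies \eqref{ass} and has the same $r$. So Theorem \ref{upper} holds for $K$ in the matrix norms induced by $\max_i|x_i|/v_i$, with $i$ ranging over the appropriate block.

\section{Conclusions}

For noncritical Riccati equations associated with Markov chains and $m,n\ge2$, we have found the worst-case order of $\|(I-\Psi\Phi)^{-1}\|$ in terms of $m$, $n$ and the convergence factor $r$. Fast convergence does not by itself make the doubling steps well conditioned. The loss beyond $1/(1-r)$ is, however, at most of order $\sqrt n$ when $m=n$, and at most of order $\min\{m,n\}$ in general. Reducible singular $M$-matrices attain both orders. We have not tried to optimize the constants, and those in the upper bound are large. The best constants remain to be found.

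\begin{thebibliography}{99}

\bibitem{alsh87} D. Aldous, L. Shepp, The least variable phase type distribution is Erlang, Comm. Statist. Stochastic Models 3 (1987) 467--473.

\bibitem{brw80} M. T. Barlow, L. C. G. Rogers, D. Williams, Wiener--Hopf factorization for matrices, in: S\'eminaire de Probabilit\'es XIV, Lecture Notes in Math. 784, Springer, 1980, pp. 324--331.

\bibitem{guo13} C.-H. Guo, On algebraic Riccati equations associated with $M$-matrices, Linear Algebra Appl. 439 (2013) 2800--2814; arXiv:1212.6461.

\bibitem{gim07} C.-H. Guo, B. Iannazzo, B. Meini, On the doubling algorithm for a (shifted) nonsymmetric algebraic Riccati equation, SIAM J. Matrix Anal. Appl. 29 (2007) 1083--1100.

\bibitem{gulu16} C.-H. Guo, D. Lu, On algebraic Riccati equations associated with regular singular $M$-matrices, Linear Algebra Appl. 493 (2016) 108--119.

\bibitem{glx06} X.-X. Guo, W.-W. Lin, S.-F. Xu, A structure-preserving doubling algorithm for nonsymmetric algebraic Riccati equation, Numer. Math. 103 (2006) 393--412.

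\bibitem{iapo} B. Iannazzo, F. Poloni, A subspace shift technique for nonsymmetric algebraic Riccati equations, arXiv:1011.1363.

\bibitem{king61} J. F. C. Kingman, A convexity property of positive matrices, Quart. J. Math. 12 (1961) 283--284.

\bibitem{love07} L. Lov\'asz, S. Vempala, The geometry of logconcave functions and sampling algorithms, Random Structures Algorithms 30 (2007) 307--358.

\bibitem{lugu15} D. Lu, C.-H. Guo, A note on algebraic Riccati equations associated with reducible singular $M$-matrices, arXiv:1503.07226.

\bibitem{ngpo15} G. T. Nguyen, F. Poloni, Componentwise accurate fluid queue computations using doubling algorithms, Numer. Math. 130 (2015) 763--792.

\bibitem{npz} J. Norris, Y. Peres, A. Zhai, Surprise probabilities in Markov chains, arXiv:1408.0822.

\bibitem{roge94} L. C. G. Rogers, Fluid models in queueing theory and Wiener--Hopf factorization of Markov chains, Ann. Appl. Probab. 4 (1994) 390--413.

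\bibitem{wwl12} W.-G. Wang, W.-C. Wang, R.-C. Li, Alternating-directional doubling algorithm for $M$-matrix algebraic Riccati equations, SIAM J. Matrix Anal. Appl. 33 (2012) 170--194.

\end{thebibliography}

\end{document}
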